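# Existence beyond the Contraction Range for a System of Mixed Variational Inequalities with Compact Resolvent

Claude

*Autonomous unpublished manuscript*

We study the system of generalized nonlinear mixed variational inequalities of J. K. Kim and D. S. Kim when its convex function has compact resolvent, as is always the case in finite dimensions. In dimension at least two, we determine exactly the parameters for which every such system is solvable, provided that the mappings in the two inequalities have the same constants. For $k$-strongly monotone and $s$-Lipschitz mappings without perturbations, the known restriction $\rho,\gamma<2k/s^2$ is replaced by the necessary and sufficient condition $2\rho\gamma/(\rho+\gamma)<2k/s^2$. For arbitrary constants and finite dimension at least two, we obtain exact conditions for constraint sets and for semialgebraic convex functions. Examples show that uniqueness can fail in the new range and that compactness cannot be omitted.

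*Keywords:* System of mixed variational inequalities, existence, compact resolvent, cyclic monotonicity, Leray–Schauder theorem

*2020 Mathematics Subject Classification:* 49J40, 47H05, 47H11

## 1. Introduction and Preliminaries

Variational inequalities describe constrained equilibria in mechanics, optimization and economics. When two unknowns respond to each other, one obtains a system of such inequalities, and the system need not inherit the monotonicity of its parts.

In 1999, Verma [15] considered a system of two inequalities with parameters $\rho$ and $\gamma$. Kim and Kim [7] allowed different mappings, Lipschitz perturbations and a convex function, and proved unique solvability when both parameters are small. Extensions to two-variable, cocoercive, relaxed cocoercive and set-valued mappings followed (see [1], [2], [8], [9]). The usual method is to restrict the parameters until an associated mapping is contractive or nonexpansive. For loops of operators, conditions using angles as well as norms appear in [3], [10], and gain conditions for compositions of monotone operators appear in [11].

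Such estimates treat each resolvent separately. In this paper, we use the fact that both inequalities contain the *same* convex function. Under a compactness assumption, this extends the existence assertion of [7, Theorem 2.1] to an unbounded range of parameters, which is exact in the cases listed in Theorems 2.4 and 2.5. To our knowledge, these ranges are new. Example 3.3 shows that they cannot be obtained by an argument which also gives uniqueness, or which also applies to two different convex functions.

Several of our tools are known. Degree and recession arguments are standard for variational inequalities [4], [6]. The representation of operator increments by complex numbers is the idea of the scaled relative graph of Ryu, Hannah and Yin [13]. The replacement of a convex function by finitely many subgradient inequalities comes from cyclic monotonicity [12] and convex interpolation [14].

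Let $H$ be a real Hilbert space, $\varphi:H\to\mathbb R\cup\{+\infty\}$ a proper convex lower semicontinuous function, and $\rho,\gamma>0$. Given $A,B,S,T:H\to H$, put $F=A+S$ and $G=B+T$. The problem is to find $x,y\in H$ such that

$$
\begin{cases}
\langle \rho Fy+x-y,\,z-x\rangle\ge\rho\varphi(x)-\rho\varphi(z), & \forall z\in H,\\
\langle \gamma Gx+y-x,\,z-y\rangle\ge\gamma\varphi(y)-\gamma\varphi(z), & \forall z\in H.
\end{cases}\tag{1}
$$

This is the system of [7], with $\rho$ and $\gamma$ multiplying both summands as in Lemma 1.5 there. It has the following special cases.

(I) If $A=B=0$, it is the system of nonlinear mixed variational inequalities.

(II) If $\varphi=\delta_K$ is the indicator function of a nonempty closed convex set, it is a system of variational inequalities on $K$. If also $A=B=0$ and $S=T$, it is Verma's system.

The problem (1) is equivalent to

$$
u:=\frac{y-x}{\rho}-Fy\in\partial\varphi(x),\qquad v:=\frac{x-y}{\gamma}-Gx\in\partial\varphi(y).\tag{2}
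$$

With the nonexpansive resolvents $J^t_\varphi=(I+t\partial\varphi)^{-1}$, this reads $x=J_\varphi^\rho(y-\rho Fy)$, $y=J_\varphi^\gamma(x-\gamma Gx)$.

We now collect the definitions and lemmas that we need. Constants $0\le l_i<k_i\le s_i$, $i=1,2$, are fixed.

**Definition 1.1.** The mappings $A,B,S,T$ are *admissible* if, for all $z,z'\in H$,

$$
\langle Sz-Sz',z-z'\rangle\ge k_1\|z-z'\|^2,\quad \|Sz-Sz'\|\le s_1\|z-z'\|,\quad \|Az-Az'\|\le l_1\|z-z'\|,
$$

and $T,B$ satisfy the same inequalities with $k_2,s_2,l_2$.

**Definition 1.2.** The function $\varphi$ has *compact resolvent* if $J^1_\varphi$ maps bounded sets to relatively compact sets. When $\dim H<\infty$, we call $\varphi$ *regular at infinity* if $\lim_{t\to\infty}t^{-1}J^1_\varphi(t\xi)$ exists for every $\xi\in H$.

The resolvent is compact whenever the sets $\{z:\|z\|\le c,\ \varphi(z)\le c\}$ are compact. This covers every $\varphi$ in finite dimensions, and also the Dirichlet integral with zero boundary values in $L^2$ of a bounded domain. Every semialgebraic $\varphi$ is regular at infinity, because $t\mapsto t^{-1}J^1_\varphi(t\xi)$ is then bounded and semialgebraic on $[1,\infty)$.

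We regard $\mathbb C$ as a real Hilbert space with $\langle z,w\rangle=\operatorname{Re}(z\bar w)$, and write $t_+=\max\{t,0\}$. Put

$$
\Omega_i=\{\sigma'+\sigma'':\ \operatorname{Re}\sigma'\ge k_i,\ |\sigma'|\le s_i,\ |\sigma''|\le l_i\},\qquad
h_i=\frac{2(k_i-l_i)}{s_i^2-l_i^2},\qquad h=\frac{2\rho\gamma}{\rho+\gamma}.
$$

The sets $\Omega_i$ are compact, convex, invariant under conjugation, and contained in the open right half-plane. For $t>0$,

$$
L_i(t):=\max_{\sigma\in\Omega_i}|1-t\sigma|=\sqrt{1-2tk_i+t^2s_i^2}+tl_i .
$$

Since $h_il_i<1$, we have $L_i(t)<1$ if and only if $t<h_i$. The hypothesis of [7, Theorem 2.1] is $\rho<h_1$, $\gamma<h_2$.

**Definition 1.3.** A *configuration* is a quadruple $(x,y,u,v)\in\mathbb C^4$ with $(x,y)\ne(0,0)$ such that

$$
u=\frac{y-x}{\rho}-\sigma y,\qquad v=\frac{x-y}{\gamma}-\bar\tau x
$$

for some $\sigma\in\Omega_1$, $\tau\in\Omega_2$. We attach to it the numbers

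$$
p=\langle u,x\rangle,\qquad q=\langle v,y\rangle,\qquad p'=\langle u,y\rangle,\qquad q'=\langle v,x\rangle .
$$

The following conditions involve only $\rho,\gamma$ and the constants.

* **(C0)** $M(\sigma,\tau):=\dfrac{\operatorname{Re}\sigma}{\gamma}+\dfrac{\operatorname{Re}\tau}{\rho}-\langle\sigma,\tau\rangle>0$ for all $\sigma\in\Omega_1$, $\tau\in\Omega_2$.
* **(C1)** No configuration satisfies $p,q\ge0$ and $\max\{p',q'\}\le\sqrt{pq}$.
* **(C2)** No configuration satisfies $p,q\ge0$ and $p'_++q'_+\le p+q$.

With $a=1-\rho\sigma$ and $b=1-\gamma\bar\tau$, we have

$$
ay=x+\rho u,\qquad bx=y+\gamma v,\qquad \operatorname{Re}(ab)=1-\rho\gamma M(\sigma,\tau).\tag{3}
$$

If $p,q\ge0$, then $|x|\le|a||y|$ and $|y|\le|b||x|$. Hence $x,y,a,b$ are nonzero and $|ab|\ge1$. In particular, (C2) holds whenever $L_1(\rho)L_2(\gamma)<1$, and so it holds under the hypothesis of [7].

Given a configuration with $p,q\ge0$, we may divide by $x$ and conjugate if necessary to obtain $x=1$ and $y=re^{i\theta}$, with $r>0$ and $\theta\in[0,\pi]$. Then

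$$
\begin{aligned}
\rho p&=\operatorname{Re}(ay)-1, & \gamma q&=\operatorname{Re}(b\bar y)-r^2,\\
\rho p'&=r^2\operatorname{Re}a-\operatorname{Re}y,\qquad & \gamma q'&=\operatorname{Re}b-\operatorname{Re}y .
\end{aligned}\tag{4}
$$

Replacing $\operatorname{Im}\sigma$ and $\operatorname{Im}\tau$ by their absolute values leaves $p',q'$ unchanged and does not decrease $p,q$. Thus a configuration violating (C1) or (C2) can be taken *normalized*, which means that

$$
x=1,\quad y=re^{i\theta},\quad a=|a|e^{-i\alpha},\quad b=|b|e^{i\beta},\qquad \theta,\alpha,\beta\in[0,\pi].
$$

Exchanging the two inequalities in (1), together with their constants, corresponds to the symmetry

$$
(x,y,u,v;\ \rho,\gamma,\sigma,\tau)\longmapsto(\bar y,\bar x,\bar v,\bar u;\ \gamma,\rho,\tau,\sigma).\tag{5}
$$

It exchanges $p$ with $q$, $p'$ with $q'$ and $\alpha$ with $\beta$, and it preserves $M$ and $\theta$.

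**Lemma 1.4.** (a) *If a configuration satisfies, for some $\lambda\ge0$,*

$$
\langle u-\lambda x,x\rangle=\langle v-\lambda y,y\rangle=0,\qquad \langle u-\lambda x,y\rangle\le0,\qquad \langle v-\lambda y,x\rangle\le0,\tag{6}
$$

*then* (C0) *fails.*

(b) *If* (C0) *fails, there is a normalized configuration with $p=q=0$, $p',q'\le0$ and $0<\theta\le\min\{\alpha,\beta\}$.*

*Consequently,* (C2) $\Rightarrow$ (C1) $\Rightarrow$ (C0).

**Proof.** (a) Here $p,q\ge0$, so we may take $x=1$ and $y=re^{i\theta}$ with $\theta\in[0,\pi]$. Then $u=\lambda+i\xi$ and $v=(\lambda+i\eta)y$ with $\xi,\eta$ real, and (6) gives $\xi\sin\theta\le0\le\eta\sin\theta$. If $\sin\theta>0$, then (3) yields

$$
\operatorname{Re}(ab)=(1+\rho\lambda)(1+\gamma\lambda)-\rho\gamma\xi\eta\ge1,
$$

so $M(\sigma,\tau)\le0$. If $\sin\theta=0$, then (4) and $p,q\ge0$ give $\operatorname{Re}a\operatorname{Re}b\ge1$. In that case (C0) fails at $(\operatorname{Re}\sigma,\operatorname{Re}\tau)$.

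(b) Choose $\sigma,\tau$ with $M(\sigma,\tau)\le0$. We may take both in the closed upper half-plane, and then $|ab|\cos(\alpha-\beta)\ge1$. Consider

$$
f(\theta)=|ab|\,(\cos(\alpha-\theta))_+(\cos(\beta-\theta))_+ .
$$

We have $f(0)=(\operatorname{Re}a)_+(\operatorname{Re}b)_+<1$ and $f(\min\{\alpha,\beta\})\ge1$. Hence $f(\theta)=1$ for some $0<\theta\le\min\{\alpha,\beta\}$. Take $x=1$ and $y=re^{i\theta}$ with $r=|b|\cos(\beta-\theta)$. Then

$$
\rho u=-i\,r|a|\sin(\alpha-\theta),\qquad \gamma v=i\,|b|\sin(\beta-\theta)e^{i\theta},
$$

which gives $p=q=0$ and $p',q'\le0$.

The final implications follow from $2\sqrt{pq}\le p+q$ and from (b). □

The next lemma is the reason why the explicit condition (C0) can govern arbitrary convex functions.

**Lemma 1.5.** *Suppose that $h<\min\{h_1,h_2\}$, or that $(k_1,s_1,l_1)=(k_2,s_2,l_2)$. Then* (C0), (C1) *and* (C2) *are equivalent.*

**Proof.** Assume (C0), and put $\hat\rho=1/\rho$, $\hat\gamma=1/\gamma$. The inequality $h<\min\{h_1,h_2\}$ is equivalent to

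$$
|\zeta|^2<(\hat\rho+\hat\gamma)\operatorname{Re}\zeta,\qquad\forall\zeta\in\Omega_1\cup\Omega_2 .\tag{7}
$$

If the constants coincide, (7) is the case $\sigma=\tau$ of (C0). So (7) holds under either hypothesis. Fix $\sigma\in\Omega_1$ and $\tau\in\Omega_2$ in the closed upper half-plane, and put $M=M(\sigma,\tau)>0$. In this proof, subscripts $1,2$ on a complex number denote its real and imaginary parts.

First, we show that no configuration with these $\sigma,\tau$ satisfies

$$
p\ge0,\qquad q\ge0,\qquad 0\le q'\le p+q.\tag{8}
$$

Suppose that one does, and divide by $x$ so that $x=1$. Put

$$
e=\bar v,\quad P=\sigma-\hat\rho,\quad Q=\hat\gamma-\tau,\quad R=\hat\rho+\hat\gamma-\tau,\quad w=\sigma-\tau-\hat\rho .
$$

Then $\hat\gamma\bar y=Q-e$ and $M=\hat\rho\hat\gamma+\langle P,Q\rangle$. It follows that $\hat\gamma p=\langle P,e\rangle-M$, $\hat\gamma q=\langle Q,e\rangle-|e|^2$ and $q'=e_1$. Thus (8) becomes

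$$
\langle P,e\rangle\ge M,\qquad \langle Q,e\rangle\ge|e|^2,\qquad \langle w,e\rangle\ge M+|e|^2,\qquad e_1\ge0.\tag{9}
$$

On the other hand, (7) gives

$$
\begin{aligned}
\langle\sigma,w\rangle&<\langle\sigma,Q\rangle=M-\hat\rho\tau_1<M,\\
\langle R,w\rangle&<\langle R,P\rangle=M-\hat\rho(\hat\rho+\hat\gamma-\sigma_1)<M .
\end{aligned}\tag{10}
$$

If $w_1\ge0$, then $\sigma+R=w+2\hat\rho+\hat\gamma$ and (10) imply $|w|^2\le\langle\sigma+R,w\rangle<2M$. But the third inequality in (9) implies $|w|^2\ge4M$. Hence $w_1<0$, and (9) then shows that $e_2\ne0$.

Suppose that $e_2>0$. Since $Q_2=-\tau_2\le0$, the second inequality in (9) gives $Q_1>0$. With $c=-w_1/Q_1>0$, we have $w+cQ=im$, where $m=\sigma_2-(1+c)\tau_2\le\sigma_2$. By (9),

$$
me_2\ge M+(1+c)e_2^2 .
$$

So $m>0$ and $m^2\ge4(1+c)M$. However, (10) gives

$$
m^2\le\sigma_2m=\langle\sigma,w+cQ\rangle<(1+c)M .
$$

Suppose that $e_2<0$. Since $P_2=\sigma_2\ge0$, the first inequality in (9) gives $P_1>0$. With $c=-w_1/P_1>0$, we have $w+cP=-im$, where $m=\tau_2-(1+c)\sigma_2\le\tau_2$. By (9),

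$$
m|e_2|\ge(1+c)M+e_2^2 .
$$

Again $m>0$ and $m^2\ge4(1+c)M$, whereas (10) gives

$$
m^2\le\tau_2m=\langle R,w+cP\rangle<(1+c)M .
$$

Thus (8) is impossible. By the symmetry (5), it is also impossible with $p'$ in place of $q'$.

Next, suppose that a normalized configuration violates (C2). By the first part, it has $p'<0$ and $q'<0$. Keep $x=1$ and $\sigma,\tau$ fixed, and let $y$ vary in $D=\{y\in\mathbb C:p\ge0,\ q\ge0\}$. By (4), $p$ is affine in $y$ and $\{q\ge0\}$ is a disc, so $D$ is convex. By the first part, neither $p'$ nor $q'$ vanishes on $D$. Hence both are negative throughout $D$.

The boundary circle of the disc contains $y=0$, where $p<0$. It also contains a maximum point of $p$ on the disc, where $p\ge0$. So some point of the circle has $p=q=0$. This point satisfies (6) with $\lambda=0$, contrary to (C0). □

**Lemma 1.6.** *For each $n$, let $F_n,G_n$ come from admissible mappings on a Hilbert space $H_n$, let $x_n,y_n\in H_n$, and put*

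$$
u_n=\frac{y_n-x_n}{\rho}-F_ny_n,\qquad v_n=\frac{x_n-y_n}{\gamma}-G_nx_n,\qquad R_n=\|x_n\|+\|y_n\|.
$$

*Suppose that $R_n>0$ and $(\|F_n0\|+\|G_n0\|)/R_n\to0$. Then there are a subsequence and a configuration $(x,y,u,v)$ such that the inner products of $x_n,y_n,u_n,v_n$ with $x_n$ and $y_n$, divided by $R_n^2$, converge to the corresponding inner products of the configuration.*

**Proof.** Let $\Pi_n:H_n\to\mathbb C$ be the orthogonal projection onto $\operatorname{span}\{x_n,y_n\}$ followed by a linear isometry into $\mathbb C$. It is nonexpansive and preserves inner products with $x_n$ and $y_n$. If $y_n\ne0$, the quotients

$$
\sigma'=\frac{\Pi_n(S_ny_n-S_n0)}{\Pi_ny_n},\qquad \sigma''=\frac{\Pi_n(A_ny_n-A_n0)}{\Pi_ny_n}
$$

satisfy $\operatorname{Re}\sigma'\ge k_1$, $|\sigma'|\le s_1$ and $|\sigma''|\le l_1$. Hence $\Pi_n(F_ny_n-F_n0)=\sigma_n\Pi_ny_n$ for some $\sigma_n\in\Omega_1$, and this is trivially true if $y_n=0$. Likewise $\Pi_n(G_nx_n-G_n0)=\bar\tau_n\Pi_nx_n$ with $\tau_n\in\Omega_2$.

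Pass to a subsequence along which $\sigma_n$, $\tau_n$, $\Pi_nx_n/R_n$ and $\Pi_ny_n/R_n$ converge. Then $\Pi_nu_n/R_n$ and $\Pi_nv_n/R_n$ converge too, and the limits form a configuration with $|x|+|y|=1$. □

**Lemma 1.7.** *Let the mappings be admissible, let $\varphi$ have compact resolvent, and let $0\in\partial\varphi(0)$. Put $\varphi_\lambda=\varphi+\frac\lambda2\|\cdot\|^2$. If the solutions of* (1) *for all the functions $\varphi_\lambda$, $\lambda\ge0$, lie in one bounded set, then the solution set for $\varphi$ is nonempty and compact.*

**Proof.** If $z=J^\rho_{\varphi_\lambda}\xi$, then $\xi=(1+\rho\lambda)z+\rho w$ with $w\in\partial\varphi(z)$ and $\langle w,z\rangle\ge0$. Therefore

$$
\|z\|\le\frac{\|\xi\|}{1+\rho\lambda},\qquad \|w\|\le\frac{\|\xi\|}{\rho},\qquad z=J^1_\varphi(z+w).
$$

Also $z=J^\rho_{\varphi_{\lambda'}}(\xi+\rho(\lambda'-\lambda)z)$, so $\|z-J^\rho_{\varphi_{\lambda'}}\xi\|\le\rho|\lambda-\lambda'|\|\xi\|$. The same facts hold for $\gamma$. Define $\Phi(x,0)=0$ and

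$$
\Phi(x,t)=J^\rho_{\varphi_\lambda}(I-\rho F)J^\gamma_{\varphi_\lambda}(I-\gamma G)x,\qquad \lambda=\frac{1-t}{t},\quad 0<t\le1 .
$$

By the preceding facts, $\Phi$ is continuous on $H\times[0,1]$ and maps bounded sets to relatively compact sets. The Leray–Schauder theorem [5, Theorem 11.6] states that, for such a mapping with $\Phi(\cdot,0)=0$, a uniform bound on the solutions of $x=\Phi(x,t)$ yields a fixed point of $\Phi(\cdot,1)$. Hence (1) has a solution. The fixed point set is closed, bounded and equal to its image, so it is compact. Finally, $y$ depends continuously on $x$. □

The assumption $0\in\partial\varphi(0)$ is only a normalization. Given $w\in\partial\varphi(z)$, the substitution

$$
\varphi\mapsto\varphi(z+\cdot)-\varphi(z)-\langle w,\cdot\rangle,\qquad F\mapsto F(z+\cdot)+w,\qquad G\mapsto G(z+\cdot)+w\tag{11}
$$

translates the solutions by $(-z,-z)$ and gives $\varphi(0)=0$, $0\in\partial\varphi(0)$. It preserves admissibility. The new resolvent is $J^1_\varphi(\cdot+z+w)-z$, so both properties in Definition 1.2 are preserved as well.

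## 2. Existence and Nonexistence

In this section, we first prove sufficient conditions for the solvability of (1), and then construct systems without solutions.

**Theorem 2.1.** *Let $A,B,S,T$ be admissible, and suppose that* (C2) *holds. There is a constant $C$, depending only on $\rho,\gamma,k_i,s_i,l_i$, such that every solution of* (1) *satisfies*

$$
\|x-z\|+\|y-z\|\le C\big(\|Fz+w\|+\|Gz+w\|\big)\quad\text{whenever } w\in\partial\varphi(z).\tag{12}
$$

*If $\varphi$ has compact resolvent, then the solution set of* (1) *is nonempty and compact.*

**Proof.** By (11), we may assume that $z=w=0$ and $\varphi(0)=0$. Let $(x,y)$ be a solution, with $u,v$ as in (2). The subgradient inequalities between $0$, $x$ and $y$ read

$$
0\le\varphi(x)\le\langle u,x\rangle,\qquad 0\le\varphi(y)\le\langle v,y\rangle,\qquad
\langle u,y-x\rangle\le\varphi(y)-\varphi(x)\le\langle v,y-x\rangle .
$$

They show that each of $\langle u,y\rangle$, $\langle v,x\rangle$ and their sum is at most $\langle u,x\rangle+\langle v,y\rangle$. Thus

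$$
\langle u,x\rangle\ge0,\qquad\langle v,y\rangle\ge0,\qquad \langle u,y\rangle_++\langle v,x\rangle_+\le\langle u,x\rangle+\langle v,y\rangle .\tag{13}
$$

If no constant $C$ existed, there would be a sequence of such systems with solutions satisfying $\|x_n\|+\|y_n\|>n(\|F_n0\|+\|G_n0\|)$. Lemma 1.6 and (13) would then give a configuration violating (C2). This proves (12).

Since $C$ does not depend on the convex function, the same bound holds for every $\varphi_\lambda$. Lemma 1.7 now gives the last assertion. □

**Theorem 2.2.** *Let $\dim H<\infty$, and let $A,B,S,T$ be admissible. The solution set of* (1) *is nonempty and compact in each of the following cases:*

(a) *$\varphi$ is regular at infinity, and* (C1) *holds;*

(b) *$\varphi=\delta_K+g$, where $K$ is nonempty, closed and convex and $g:H\to\mathbb R$ is convex and Lipschitz, and* (C0) *holds.*

**Proof.** The substitution (11) preserves both cases, so assume that $0\in\partial\varphi(0)$. By Lemma 1.7, it suffices to exclude solutions $(x_n,y_n)$ for functions $\varphi_{\lambda_n}$ with $R_n=\|x_n\|+\|y_n\|\to\infty$.

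Suppose that they exist. The vectors $u_n,v_n$ from (2) are $O(R_n)$, and

$$
\lambda_n(\|x_n\|^2+\|y_n\|^2)\le\langle u_n,x_n\rangle+\langle v_n,y_n\rangle .
$$

Hence $(\lambda_n)$ is bounded. Along a subsequence, $\lambda_n\to\lambda$ and $(x_n,y_n,u_n,v_n)/R_n\to(x,y,u,v)$ in $H^4$. By Lemma 1.6, the inner products of these four limits with $x$ and $y$ are those of a configuration, and we use the notation $p,q,p',q'$ for them.

Let $\Gamma$ be the set of all limits of sequences $(z_n,w_n)/t_n$ with $w_n\in\partial\varphi(z_n)$ and $t_n\to\infty$. Then

$$
(x,u-\lambda x)\in\Gamma,\qquad (y,v-\lambda y)\in\Gamma .\tag{14}
$$

(a) Put $J_\infty\xi=\lim_{t\to\infty}t^{-1}J^1_\varphi(t\xi)$. Since $z_n=J^1_\varphi(z_n+w_n)$ and $J^1_\varphi$ is nonexpansive,

$$
\Gamma=\{(J_\infty\xi,\ \xi-J_\infty\xi):\xi\in H\}.
$$

This set is a cone. Each of its points is a limit, as $t\to\infty$, of points of the cyclically monotone sets $t^{-1}\operatorname{gra}\partial\varphi$. Hence $\Gamma$ is cyclically monotone. By [12, Theorem 24.8], it is contained in the graph of $\partial\psi$ for a proper convex lower semicontinuous function $\psi$, and we may take $\psi(0)=0$.

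Put $\psi_\lambda=\psi+\frac\lambda2\|\cdot\|^2$. By (14), $tu\in\partial\psi_\lambda(tx)$ and $tv\in\partial\psi_\lambda(ty)$ for all $t\ge0$. Thus $p,q\ge0$, and integration along the two rays gives $\psi_\lambda(tx)=t^2p/2$ and $\psi_\lambda(ty)=t^2q/2$. The subgradient inequality at $x$, evaluated at $ty$, becomes

$$
tp'\le\frac p2+\frac{t^2q}{2},\qquad\forall t>0 .
$$

Hence $p'\le\sqrt{pq}$. Similarly $q'\le\sqrt{pq}$, which contradicts (C1).

(b) Here $0\in K$ and $\partial\varphi=N_K+\partial g$, where $N_K$ is the normal cone and $\partial g$ has bounded range. So every $(z,w)\in\Gamma$ is a limit of $(z_n,w_n)/t_n$ with $z_n\in K$ and $w_n\in N_K(z_n)$. Then $z$ lies in the recession cone $K_\infty$.

We have $\langle w_n,d\rangle\le0$ for $d\in K_\infty$, because $z_n+d\in K$. We also have $\langle w_n,z_n\rangle\ge0$, because $0\in K$. In the limit, $\langle w,d\rangle\le0$ for all $d\in K_\infty$, and $\langle w,z\rangle=0$. Thus (14) implies (6), which contradicts (C0) by Lemma 1.4. □

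In the constructions below we work in $\mathbb C$. If $\sigma=\sigma'+\sigma''\in\Omega_1$, an affine mapping $Fz=\sigma z+c$ splits admissibly as $Sz=\sigma'z+c$, $Az=\sigma''z$, and the same holds for $G$. Any such example extends to any $H$ with $\dim H\ge2$. Identify $\mathbb C$ with a plane in $H$, set $\varphi=+\infty$ off this plane, and let $S,T,A,B$ act as $k_1I,k_2I,0,0$ on its orthogonal complement. The solutions are unchanged, and the extended function has compact resolvent.

**Theorem 2.3.** *Let $\dim H\ge2$, and suppose that* (C1) *fails. Then* (1) *has no solution for some admissible affine mappings and some function*

$$
\varphi=\delta_K+\tfrac12\langle\ell,\cdot\rangle^2,
$$

*where $K$ is a polyhedral cone contained in a plane. If* (C0) *fails, one can take $\ell=0$.*

**Proof.** First, we choose a normalized configuration violating (C1) with $0<\theta<\pi$ and $\theta\le\alpha$.

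*Case 1:* (C0) fails. Take the configuration of Lemma 1.4(b). It has $p=q=0$, and so

$$
|ab|\cos(\alpha-\theta)\cos(\beta-\theta)=1.\tag{15}
$$

If $\theta=\pi$, then $\alpha=\beta=\pi$ and $ab=1$. The system $X=aY+1$, $Y=bX$, with $K=\mathbb C$ and $\ell=0$, then has no solution. So we may assume that $\theta<\pi$.

*Case 2:* (C0) holds. Take any normalized configuration violating (C1). By (3),

$$
|ab|\cos(\alpha-\beta)=\operatorname{Re}(ab)<1 .\tag{16}
$$

As in the proof of Lemma 1.4(a), $\sin\theta=0$ would contradict (C0). By (4), both $ay$ and $b/y$ have real part at least $1$. Their product is $ab$, so (16) shows that their imaginary parts are nonzero and have the same sign. Hence $\theta$ lies strictly between $\alpha$ and $\beta$. By the symmetry (5), we may assume that $\theta<\alpha$.

In both cases, let $K$ be the convex cone generated by $1$ and $y$. Determine $\ell\in\mathbb C$ by $\langle\ell,1\rangle=\sqrt p$ and $\langle\ell,y\rangle=\sqrt q$, and define $\varphi$ as in the statement. In Case 1, $\ell=0$.

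The vector $u-\sqrt p\,\ell$ is orthogonal to $1$, and its inner product with $y$ is $p'-\sqrt{pq}\le0$. Thus $u\in\partial\varphi(1)$, and likewise $v\in\partial\varphi(y)$. By (3) and homogeneity,

$$
J^\rho_\varphi(t\,ay)=t,\qquad J^\gamma_\varphi(tb)=ty,\qquad\forall t\ge0 .\tag{17}
$$

Take $Fz=\sigma z-ay/\rho$ and $Gz=\bar\tau z$. A solution $(X,Y)$ of (1) would satisfy

$$
X=J^\rho_\varphi(Z),\qquad Z=a(Y+y),\qquad Y=J^\gamma_\varphi(bX).
$$

If $X=t\ge0$, then (17) gives $Y=ty$ and $X=t+1$, which is absurd. Hence $X\notin[0,\infty)$.

Since $Y+y\in K\setminus\{0\}$, the number $Z$ has an argument in $[-\alpha,\theta-\alpha]\subset[-\pi,0]$. The number $ay$ has argument $\theta-\alpha$ and positive real part. If $\operatorname{Re}Z>0$, we can therefore write $Z=t\,ay-ic$ with $t>0$ and $c\ge0$. As $-i$ is normal to $K$ along $[0,\infty)$, (17) gives $X=t$, which has been excluded. Thus

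$$
\operatorname{Re}Z\le0,\qquad\operatorname{Im}Z\le0 .
$$

Because $0\in\partial\varphi(0)$, we have

$$
0<|X|^2\le\langle Z,X\rangle,\qquad |Y|^2\le\langle bX,Y\rangle .\tag{18}
$$

Since $\operatorname{Im}X\ge0$, the first inequality forces $\operatorname{Re}X<0$. Hence $\alpha\ge\theta>\pi/2$ and $\operatorname{Re}a<0$. The inequalities $\langle\ell,1\rangle\ge0$ and $\langle\ell,y\rangle\ge0$ now place $\ell$ in the closed first quadrant, which is contained in $K$.

If $X$ were interior to $K$, then $Z=X+\rho\langle\ell,X\rangle\ell$ would be interior to $K$, contrary to $\operatorname{Im}Z\le0$. So $X=te^{i\theta}$ with $t>0$. Then $bX$ has argument $\beta+\theta\in[\theta,2\pi)$, and the same reasoning shows that $Y$ is not interior to $K$. By (18),

$$
t\le\langle aY,e^{i\theta}\rangle+r\operatorname{Re}a<\langle aY,e^{i\theta}\rangle .
$$

This excludes $Y\in[0,\infty)e^{i\theta}$. Therefore $Y=t'>0$, and we obtain

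$$
t<t'|a|\cos(\alpha+\theta),\qquad t'\le t|b|\cos(\beta+\theta).
$$

Both cosines are positive, so $\alpha+\theta$ and $\beta+\theta$ lie in $(3\pi/2,2\pi)$. Moreover,

$$
|ab|\cos(\alpha+\theta)\cos(\beta+\theta)>1.\tag{19}
$$

In Case 1, (19) contradicts (15), since $\cos(\alpha+\theta)\le\cos(\alpha-\theta)$ and $\cos(\beta+\theta)\le\cos(\beta-\theta)$. In Case 2, it contradicts (16), since

$$
\cos(\alpha-\beta)-\cos(\alpha+\theta)\cos(\beta+\theta)=\sin(\alpha+\theta)\sin(\beta+\theta)>0 .
$$

Hence there is no solution. □

Theorems 2.1–2.3, together with Lemmas 1.4 and 1.5, give the following characterizations.

**Theorem 2.4.** *Let $\dim H\ge2$.*

(i) *Suppose that $(k_1,s_1,l_1)=(k_2,s_2,l_2)$, or that $h<\min\{h_1,h_2\}$. The problem* (1) *is solvable for all admissible mappings and all $\varphi$ with compact resolvent if and only if* (C0) *holds.*

(ii) *Let $\dim H<\infty$, with arbitrary constants. The problem* (1) *is solvable for all admissible mappings and all $\varphi$ regular at infinity if and only if* (C1) *holds. The same is true for the class of semialgebraic $\varphi$.*

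(iii) *Let $\dim H<\infty$, with arbitrary constants. The problem* (1) *with $\varphi=\delta_K$ is solvable for all admissible mappings and all nonempty closed convex sets $K$ if and only if* (C0) *holds.*

**Theorem 2.5.** *Let $\dim H\ge2$, $0<k\le s$ and $A=B=0$. The problem* (1) *is solvable for all $k$-strongly monotone and $s$-Lipschitz mappings $S,T$ and all $\varphi$ with compact resolvent if and only if*

$$
\frac{2\rho\gamma}{\rho+\gamma}<\frac{2k}{s^2}.\tag{20}
$$

**Proof.** Here $M(\sigma,\tau)\ge k(1/\rho+1/\gamma)-s^2$, with equality at $\sigma=\tau=k+i\sqrt{s^2-k^2}$. So (C0) is equivalent to (20), and Theorem 2.4(i) applies. □

**Remark 2.6.** In the setting of Theorem 2.5, the result of [7] requires each of $\rho$ and $\gamma$ to be less than $2k/s^2$, while (20) requires this only of their harmonic mean. In particular, every $\rho>0$ is allowed once $\gamma\le k/s^2$.

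A similar statement holds for arbitrary constants. Put $\mu=\min_i(k_i-l_i)$ and $\nu=\max_i(s_i+l_i)$. The inequality

$$
\frac1\rho+\frac1\gamma>\frac{\nu^2}{\mu}
$$

implies (C0) and (7), and hence (C2). Thus, when $\varphi$ has compact resolvent, one sufficiently small parameter guarantees a solution, whatever the value of the other.

**Remark 2.7.** For unequal constants, parts (ii) and (iii) of Theorem 2.4 can give different ranges. Let $\rho=1$, $\gamma=1/2$, $k_1=k_2=s_2=1$, $s_1=81$ and $l_1=l_2=0$. Then $\tau=1$ and $M(\sigma,\tau)=\operatorname{Re}\sigma+1$, so (C0) holds. But $\sigma=1+80i$, $x=1$, $y=(1+i)/8$ give

$$
p=9,\qquad q=\tfrac1{16},\qquad p'=-\tfrac18,\qquad q'=\tfrac34,
$$

so (C1) fails.

For the class of all functions with compact resolvent, we do not determine the exact range outside the hypotheses of Theorem 2.4(i). There we have proved that (C2) is sufficient and (C1) is necessary.

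## 3. Uniqueness and Approximation

In this section, we locate the solutions of (1) by solving a single variational inequality. No compactness is needed for this. We then show by examples which features of [7, Theorem 2.1] are lost in the larger range.

**Algorithm 3.1.** *Put $E=(\rho F+\gamma G)/(\rho+\gamma)$. Starting from any $z_0\in H$, compute*

$$
z_{n+1}=J^h_\varphi(z_n-hEz_n),\qquad n\ge0 .
$$

**Theorem 3.2.** *Let $A,B,S,T$ be admissible. Suppose that* (C0) *holds, and that either $(k_1,s_1,l_1)=(k_2,s_2,l_2)$ or $h<\min\{h_1,h_2\}$. Then $L=\max\{L_1(h),L_2(h)\}<1$, and the sequence of Algorithm 3.1 converges strongly to a point $z$. Every solution of* (1) *satisfies*

$$
\|x-z_n\|+\|y-z_n\|\le C\|Fz-Gz\|+2L^n\|z_0-z\|,
$$

*where $C$ is the constant in* (12). *If $Fz=Gz$, then $(z,z)$ is the unique solution of* (1).

**Proof.** By Lemma 1.5 and its proof, (C2) and (7) hold, so $L<1$. The mapping $I-hE$ is a convex combination of $I-hF$ and $I-hG$, which have Lipschitz constants at most $L_1(h)$ and $L_2(h)$. Hence $J^h_\varphi(I-hE)$ has a unique fixed point $z$, and $\|z_n-z\|\le L^n\|z_0-z\|$.

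The vector $w=-Ez$ belongs to $\partial\varphi(z)$, and

$$
\|Fz+w\|+\|Gz+w\|=\|Fz-Gz\| .
$$

So the estimate follows from (12). If $Fz=Gz$, then $(z,z)$ satisfies (2), and (12) excludes any other solution. □

When $Fz\ne Gz$, Algorithm 3.1 only locates the solution set, which may contain a continuum.

In the next two examples, $H$ is a complex Hilbert space regarded as a real one, $A=B=0$, and

$$
Sz=(1-i)z+c,\qquad Tz=(1+i)z+c',\qquad\gamma=\tfrac12 .
$$

Thus $k=1$ and $s=\sqrt2$, and (20) holds for every $\rho>0$. We write $U=I-\rho S$ and $V=I-\gamma T$, and $P_K$ denotes the projection onto $K$.

**Example 3.3.** Let $H=\mathbb C$ and $\rho=2$. Let $K$ be the square $\{|\operatorname{Re}z|\le1,\ |\operatorname{Im}z|\le1\}$, and choose $c,c'$ so that

$$
Uy=(-1+2i)(y-1)+2i,\qquad Vx=\tfrac{1-i}{2}(x-i)+2 .
$$

For every $t\in[-1,1]$, the points $x=t+i$ and $y=1-it/2$ satisfy $x=P_KUy$ and $y=P_KVx$. So (20) does not imply uniqueness.

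With the same linear parts but two different sets, consider

$$
x=P_{\mathbb R}\big((-1+2i)y+1\big),\qquad y=P_{i\mathbb R}\big(\tfrac{1-i}{2}x\big).
$$

These equations give $y=-ix/2$ and $x=x+1$. So Theorem 2.5 depends on the two inequalities having the same convex function.

**Example 3.4.** Compactness cannot be omitted, even for a bounded constraint set. Let $\rho=4$ and $H=L^2([\pi/4,\pi/2];\mathbb C)\oplus\mathbb C$, and denote the variable of integration by $\theta$. With $f$ ranging over real functions of norm at most $1$, put

$$
K_1=\{(f,1)\},\qquad K_2=\{(fe^{-i\theta},-1)\},\qquad K=\operatorname{conv}(K_1\cup K_2).
$$

The set $K$ is weakly compact, and hence closed and bounded. Let

$$
m(\theta)=\tfrac12(4\sin\theta-3\cos\theta)(\cos\theta+\sin\theta),\qquad m^*=\max m,\qquad g=m^*-m .
$$

Then $m(\pi/4)=1/2$ and $m^*\ge m(\pi/2)=2$. Choose $c,c'$ so that

$$
Uy=(-3+4i)y+(g,N),\qquad Vx=\tfrac{1-i}{2}x+(0,-N),
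$$

where $N$ is large. Suppose that $x=P_KUy$ and $y=P_KVx$.

Write $x=(1-t)x_1+tx_2$ with $x_j\in K_j$ and $t\in[0,1]$. Testing the projection inequality with $x_1$ gives

$$
0\ge t\langle Uy-x,\,x_1-x_2\rangle\ge t(2N-C_0),
$$

where $C_0$ depends only on $K$ and $g$. So $x\in K_1$ when $N$ is large, and similarly $y\in K_2$. Hence $x=P_{K_1}Uy$ and $y=P_{K_2}Vx$.

If $x=(f,1)$, it follows that $y=\big(\tfrac12(\cos\theta+\sin\theta)fe^{-i\theta},-1\big)$, and that $f$ is the projection of $mf+g$ onto the unit ball. Thus

$$
(\lambda-m)f=m^*-m
$$

for some $\lambda\ge1$, with $\lambda=1$ if $\|f\|<1$.

If $\lambda<m^*$, then $m(\theta_0)=\lambda$ for some $\theta_0$. Since $m$ is Lipschitz, $|f(\theta)|$ is bounded below near $\theta_0$ by a positive multiple of $|\theta-\theta_0|^{-1}$, and so $f\notin L^2$. If $\lambda\ge m^*$, then $|f|\le1$ almost everywhere, because $m=m^*$ at only finitely many points. This gives $\|f\|^2\le\pi/4<1$ and $\lambda=1$, contrary to $m^*\ge2$. Hence the system has no solution.

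## References

[1] R. P. Agarwal, Y. J. Cho, N. Petrot: Systems of general nonlinear set-valued mixed variational inequalities problems in Hilbert spaces, Fixed Point Theory Appl. 2011 (2011), Article 31.

[2] L. C. Ceng, C. Y. Wang, J. C. Yao: Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, Math. Methods Oper. Res. 67 (2008) 375–390.

[3] T. Chaffey, F. Forni, R. Sepulchre: Graphical nonlinear system analysis, arXiv:2107.11272 (2021).

[4] F. Facchinei, J. S. Pang: Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York (2003).

[5] D. Gilbarg, N. S. Trudinger: Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, Berlin (1983).

[6] D. Goeleven, D. Motreanu, V. V. Motreanu: On the study of a class of variational inequalities via Leray–Schauder degree, Fixed Point Theory Appl. 2004(4) (2004) 261–271.

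[7] J. K. Kim, D. S. Kim: A new system of generalized nonlinear mixed variational inequalities in Hilbert spaces, J. Convex Anal. 11(1) (2004) 235–243.

[8] J. K. Kim, K. S. Kim: On new systems of generalized nonlinear mixed quasivariational inequalities with two-variable operators, Taiwanese J. Math. 11(3) (2007) 867–881.

[9] B. S. Lee, Salahuddin: System of generalized nonlinear mixed variational inclusions involving relaxed cocoercive mappings in Hilbert spaces, East Asian Math. J. 31(3) (2015) 383–391.

[10] R. Pates: A generalisation of the secant criterion, arXiv:2305.02088 (2023).

[11] H. Qu, Y. Wu, T. Chaffey: Splitting compositions of monotone operators, arXiv:2610.39480 (2026).

[12] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[13] E. K. Ryu, R. Hannah, W. Yin: Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry, Math. Program. 194 (2022) 569–619.

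[14] A. B. Taylor, J. M. Hendrickx, F. Glineur: Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017) 307–345.

[15] R. U. Verma: On a new system of nonlinear variational inequalities and associated iterative algorithms, Math. Sci. Res. Hot-Line 3(8) (1999) 65–68.
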